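# Handovers in dynamic territory division

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a population of $O(n)$ towns that is carried through the plane by a steady vector field and must be divided, at every instant, among $n$ agents whose utilities decrease smoothly with distance. We ask how often the exactly optimal partition hands a town from one agent to another in unit time. For equal towns, equal quotas and a nonzero affine field, we obtain a dichotomy. If the utility is quadratic and the linear part of the field does not have two distinct real eigenvalues, a recent theorem on rotations gives $O(n^2)$ handovers. In every other case we construct instances with $n^{\Omega(\log n)}$ handovers. For unequal towns, quadratic utility and any affine field whose linear part is not scalar, the worst case is $2^{\Theta(n)}$. Finally, when the largest Euclidean workload is minimized, a uniform drift of equal towns can cause $2^{\Omega(\sqrt n)}$ handovers. The lower bounds persist when the towns are replaced by sufficiently concentrated smooth densities.

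## 1 Introduction

Service districts are drawn for a population, and populations move. Let $f(\cdot\,;t)$ be a population density on a planar territory $R$ at time $t$. Let $p_1,\dots,p_n$ be the sites of $n$ agents, with utilities $u_i(x)=\varphi(\|x-p_i\|)$ for a decreasing function $\varphi$. Carlsson, Carlsson and Devulapalli [5] study two ways of partitioning $R$ into sub-regions $R_1,\dots,R_n$. The first, which we state with equal quotas, is

$$\text{maximize}\ \sum_{i=1}^n\iint_{R_i}f u_i\,dA\quad\text{s.t.}\quad\iint_{R_i}f\,dA=\frac1n\quad\forall i,\tag{1}$$

and the second is

$$\text{maximize}\ \min_i\iint_{R_i}f u_i\,dA.\tag{2}$$

They show that $n$ shadow prices describe the optimal partition. They then let $f$ be advected by a vector field $V$ and derive differential equations for the prices of (1). This suggests computing the partition once and updating it as the population moves. Our subject is the number of updates that this can require.

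We take a population of $N$ *towns*. Town $a$ has mass $m_a$ and position $z_a(t)$, with $\dot z_a=V(z_a)$. A *plan* $\xi$ gives a fraction $\xi_{ai}\ge0$ of town $a$ to agent $i$, with $\sum_i\xi_{ai}=1$, and the integrals in (1) and (2) become sums. A town *belongs* to agent $i$ at time $t$ if every optimal plan gives more than two thirds of it to $i$. An instance has $K$ *handovers* if there are times $t_0<\dots<t_K$ such that, for each $\ell\ge1$, some town belongs to different agents at $t_{\ell-1}$ and $t_\ell$.

For problem (1) with $N=O(n)$ and a nonzero affine field $V(x)=Gx+v$, we obtain the following worst-case counts in unit time. The upper bound for equal towns assumes that $n$ divides $N$.

| Utility | Matrix $G$ | Equal towns | Arbitrary masses |
|---|---|---|---|
| quadratic | scalar | $0$ | $0$ |
| quadratic | non-scalar, with complex or repeated eigenvalues | $O(n^2)$ | $2^{\Theta(n)}$ |
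| quadratic | two distinct real eigenvalues | $n^{\Omega(\log n)}$ | $2^{\Theta(n)}$ |
| not quadratic | any | $n^{\Omega(\log n)}$ | $2^{\Omega(\sqrt n)}$ |

Section 3 describes two parametric flow networks. Section 4 realizes them as moving populations, for affine fields and for large classes of nonlinear fields. Section 5 proves the upper bounds. Section 6 treats problem (2), where a uniform drift of *equal* towns can cause $2^{\Omega(\sqrt n)}$ handovers when $\varphi(r)=-r$. Section 7 passes from towns to smooth densities.

These results concern exact optimality. The competing plans in our examples have very close objective values, so we make no claim about maintaining an approximately optimal partition.

### Related work

For quadratic utility, the optimal partition in (1) is a power diagram [1]. Ni, Su, Gao and Gu [10] maintain this diagram for moving terminals, bound its number of changes, and ask for a tighter bound. Bhattacharjee, Campbell and Shome [3] recently answered a question of Rote by showing that $N(N-1)$ least-squares matchings cover all rotations of a planar point set. Our quadratic upper bound is a consequence of their theorem, and our lower bounds show where that phenomenon ends. Translations have been studied for partial least-squares matching [2] and for the earth mover's distance [4]. We know of no earlier superpolynomial lower bound on the number of changes in (1) or (2) under advection.

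Such bounds are known for abstract networks, where the costs can be chosen freely. Zadeh [14] gave an exponential example for minimum-cost flow. Carstensen [6] and Mulmuley and Shah [9] gave quasi-polynomial examples for shortest paths, and Gajjar and Radhakrishnan [7] made these planar. We use the last result as a black box. In our setting one prescribed field and one prescribed utility determine all the costs, and the work is to decide when they leave enough freedom.

### Notational conventions

Throughout, $\varphi$ is $C^2$ on $(0,\infty)$ with $\varphi'<0$, and $V:\mathbb R^2\to\mathbb R^2$ is $C^1$ with bounded derivative $DV$. Implied constants may depend on $\varphi$ and $V$. We work in the plane, and $R$ may be any polygon containing the sites and trajectories. Masses are specified up to a common factor. We write $J$ for the quarter turn and set

$$\psi(r):=-\varphi'(r)/r>0.$$

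We call $\varphi$ *quadratic* if $\psi$ is constant. In that case, replacing $u_i(x)$ by $\langle x,p_i\rangle$ does not change the optimal plans of (1). Neither does translating all towns or all sites, nor the substitution

$$z_a\mapsto Sz_a,\qquad p_i\mapsto S^{-T}p_i\tag{3}$$

for an invertible matrix $S$.

## 2 Applications

We will return in Section 8 to the following models, the first three of which come from [5].

**Power diagrams** The choice $\varphi(r)=-r^2$ in (1) gives convex districts of equal population.

**Facility districting** The choice $\varphi(r)=-r$ measures travel distance. Problem (2) then minimizes the largest workload of a facility.

**Influence and hospital districting** The gravity model uses $\varphi(r)=r^{-2}$, and the hospital model uses $\varphi(r)=e^{-r}$.

**Geometric matching** With $N=n$ equal towns, (1) is the minimum-cost perfect matching problem between a moving point set and a fixed one.

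## 3 Networks with many reversals

A *network* is a directed graph with capacities $c_e>0$, node demands $d_i$, and gains $\alpha_e+s\beta_e$ that depend on a parameter $s\in[0,1]$. A *flow* $y$ satisfies $0\le y(e)\le c_e$, and inflow minus outflow equals $d_i$ at each node. It is optimal if it maximizes $\sum_e(\alpha_e+s\beta_e)y(e)$.

The network has $K$ *reversals* if there are $s_0<\dots<s_K$ with unique optimal flows $y^0,\dots,y^K$ such that, for each $\ell\ge1$, some arc is empty in one of $y^{\ell-1},y^\ell$ and full in the other. Since the flow polytope has finitely many vertices, there is then a *tolerance* $\zeta>0$ such that each $y^\ell$ remains uniquely optimal when every gain changes by at most $\zeta$.

A simple planar graph with $M$ nodes and maximum degree 3 has a subdivision that is a subgraph of a square grid with $O(M^2)$ nodes [11]. When we subdivide an arc, one piece keeps its gain and capacity. The other pieces get gain zero and the largest capacity in the network, and the new nodes get demand zero. This preserves reversals, as does adding isolated nodes. We call the result a *grid network*.

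### 3.1 Unit capacities

**Theorem** (Gajjar and Radhakrishnan [7]). *There are planar directed acyclic graphs on $M$ vertices, with arc lengths affine in one real parameter, in which the distance from a source to a sink is a piecewise linear function with $M^{\Omega(\log M)}$ pieces.*

**Lemma 1.** *For every large $n$ there is a grid network with $n$ nodes, unit capacities, demands in $\{0,\pm1\}$ and $n^{\Omega(\log n)}$ reversals. The flows $y^\ell$ are pairwise distinct.*

*Proof.* Choose a parameter value in the interior of each piece, and rescale these values into $[0,1]$. No path is shortest at two of them.

Replace each vertex by a directed cycle of at least three zero-length arcs, attaching the incident arcs to distinct nodes in their planar order. Use unit capacities and gains equal to minus the lengths, and send one unit from the source cycle to the sink cycle. The graph is planar with maximum degree 3, and its flow polytope has 0/1 vertices.

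Contracting the cycles maps each 0/1 flow to a source-sink path, and every such path arises in this way. Hence the optimal vertices at different chosen values form disjoint sets. A small generic perturbation of the $\alpha_e$ selects one vertex from each set. Distinct 0/1 flows give a reversal. Now subdivide, with $M=\Theta(\sqrt n)$. $\square$

### 3.2 General capacities

The next network is a chain of rectifier bridges in the spirit of Zadeh [14]. Its analysis uses the familiar representation of a parabola by iterated tent maps [13].

The network $\mathcal N_k$ has nodes $A_j,B_j,C_j,D_j$ for $1\le j\le k$, and one further node $A_0=B_0$. For $1\le j\le k$ it has the arcs

$$A_jC_j,\quad B_jC_j,\quad D_jA_j,\quad D_jB_j,\quad B_{j-1}D_j,\quad e_{j-1}:=C_jA_{j-1}.$$

It also has the return arc $e_k:=B_kA_k$. For $j\ge1$, the demands at $A_j$ and $B_j$ are $2^{j-1}$ and $-2^{j-1}$. All other demands are zero.

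The arc $e_0$ has capacity 1, and all others have capacity $2^k$. The gain of $e_j$ is $-2^j$ for $j<k$, the gain of $e_k$ is $-2^k+2^{k+1}s$, and all other gains are zero. The graph has maximum degree 3. It is planar, with the cycles $A_jC_jB_jD_j$ nested; Section 4.3 gives coordinates.

**Lemma 2.** *The network $\mathcal N_k$ has $2^k$ reversals, all of which occur on $e_0$.*

*Proof.* Write $y_j=y(e_j)$. The nodes of index at most $j-1$ have total demand zero, so $y(B_{j-1}D_j)=y_{j-1}$. Conservation at $A_j$, $C_j$ and $D_j$ gives

$$y(A_jC_j)-y(D_jA_j)=y_j-2^{j-1},$$
$$y(A_jC_j)+y(B_jC_j)=y_{j-1}=y(D_jA_j)+y(D_jB_j).$$

Consequently

$$y_{j-1}\ge|y_j-2^{j-1}|.\tag{4}$$

When equality holds, these equations determine the flows on the four arcs of the $j$th cycle. Thus every $y_k\in[0,2^k]$ extends to exactly one flow with equality in (4) for all $j$. This flow respects the capacities because $y_j\le2^j$.

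Let $Q$ be the piecewise linear function that agrees with $y^2$ at the integers. It is even, strictly increasing on $[0,\infty)$, and satisfies $Q(y-2^{j-1})=Q(y)-2^jy+4^{j-1}$. Apply $Q$ to (4), sum over $j$, and use $Q(y_0)=y_0$. This yields

$$\sum_{j=0}^k2^jy_j\ \ge\ Q(y_k)+\sum_{j=1}^k4^{j-1},$$

with equality exactly when (4) is always tight.

At $s=\ell/2^k$, for $\ell=0,\dots,2^k$, the total gain is $2\ell y_k-\sum_j2^jy_j$. The function $2\ell y-Q(y)$ is uniquely maximized at $y=\ell$. Hence the optimal flow is unique, has $y_k=\ell$, and is tight in (4). The map $y\mapsto|y-2^{j-1}|$ preserves parity for $j\ge2$ and reverses it for $j=1$. So $y_0\in\{0,1\}$ alternates with $\ell$. $\square$

## 4 Lower bounds for (1)

We consider three hypotheses.

**(H1)** $\varphi$ is not quadratic, and $V$ is affine and not identically zero.

**(H2)** $-\varphi'(r)\sim c\,r^{\kappa-1}$ as $r\to0$, for some $c>0$ and $\kappa\ne2$, and $V$ is not identically zero.

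**(H3)** $\varphi$ is quadratic, and $DV$ has two distinct real eigenvalues at some point.

**Theorem 3.** *Assume (H1), (H2) or (H3), and let $T>0$. For every large $n$, problem (1) has*

*(a) an instance with $4n$ equal towns and $n^{\Omega(\log n)}$ handovers in $[0,T]$;*

*(b) an instance with at most $3n$ towns and $2^{\Omega(\sqrt n)}$ handovers in $[0,T]$.*

*Under (H2) or (H3), the instances can be placed in an arbitrarily small disc.*

**Theorem 4.** *Suppose that $\varphi$ is quadratic and that $DV$ is not scalar at some point. For every $T>0$ and every large $n$, problem (1) has an instance with at most $3n$ towns and $2^{\lfloor n/4\rfloor-1}$ handovers in $[0,T]$.*

### 4.1 From networks to towns

A *layout* of a network consists of a site $p_i$ for each node and a point $x_e$ for each arc $e=(i,j)$, such that the sites nearest to $x_e$ are exactly $p_i$ and $p_j$. Put $r_e=\|x_e-p_i\|$. The gradient of $u_j-u_i$ at $x_e$ is $\psi(r_e)(p_j-p_i)$. For a town passing through $x_e$, this difference therefore changes at the rate

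$$b_e=\psi(r_e)\,\langle V(x_e),p_j-p_i\rangle.\tag{5}$$

If $b_e=\pi_j-\pi_i$ for some numbers $\pi_i$, then a change of shadow prices absorbs the motion to first order. We will look for layouts close to this neutral situation, with a deviation that we can prescribe.

**Lemma 5.** *Suppose that a network has $K$ reversals with tolerance $\zeta$. Suppose also that it has a layout for which there are $\gamma>0$ and numbers $\pi_i$ with*

$$\left|\frac{b_e-\pi_j+\pi_i}{\gamma}-\beta_e\right|<\zeta\qquad\text{for every arc }e=(i,j).\tag{6}$$

*Choose $L$ so that each $F_i:=L-d_i-\sum_{e\text{ leaving }i}c_e$ is nonnegative. Place "filler" towns of total mass $F_i$ at any points, other than $p_i$, whose unique nearest site is $p_i$.*

*Then, for all small $\delta>0$, one can start a town of mass $c_e$ within $O(\delta)$ of each $x_e$ so that the following holds. At time $\delta s_\ell$, the unique optimal plan of (1) gives each filler to its own site and splits town $e=(i,j)$ between $i$ and $j$, with mass $y^\ell(e)$ going to $j$. In particular, there are $K$ handovers.*

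*Proof.* The total mass is $nL$. Start town $e$ at

$$x_e+\delta\gamma\alpha_e\,\frac{p_j-p_i}{\psi(r_e)\|p_j-p_i\|^2}.$$

At time $\delta s$, the value of $u_j-u_i$ at this town is $\delta(\gamma\alpha_e+sb_e)+o(\delta)$.

Consider the plans that give each filler to its own site and split each town $e$ between its two endpoints. If mass $y(e)$ goes to the head of $e$, then agent $i$ receives $L-d_i$ plus the net inflow of $y$ at $i$. The feasible plans of this kind therefore correspond exactly to flows.

At $\delta=0$ these are precisely the optimal plans, because they are the feasible plans that serve every town from a nearest site. The polytope of feasible plans has finitely many vertices, so for small $\delta$ every optimal plan is still of this kind.

Now $\sum_e(\pi_j-\pi_i)y(e)=\sum_i\pi_id_i$ does not depend on the flow. Up to an additive constant, the objective is thus

$$\delta\gamma\sum_e\left(\alpha_e+s\,\frac{b_e-\pi_j+\pi_i}{\gamma}+o(1)\right)y(e).$$

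By (6), at $s=s_\ell$ and for small $\delta$, these coefficients are within $\zeta$ of the gains. Hence $y^\ell$ is the unique maximizer. $\square$

### 4.2 Proof of Theorem 3

We show that every grid network has a layout satisfying (6). Place its nodes on a square grid with spacing $h$ and origin $o$. For an arc $e=(i,j)$ and $|\theta|<1/2$, put

$$x_e(\theta)=\tfrac12(p_i+p_j)+\theta J(p_j-p_i).$$

The nearest sites to this point are exactly $p_i$ and $p_j$, at distance $h\sqrt{1/4+\theta^2}$. Let $b_e(\theta)$ be the corresponding rate (5).

In each case we exhibit a number $\theta_0$ and a sequence of placements of the grid, with numbers $\gamma'>0$ and $\pi_i$, such that

$$\frac{b_e(\theta)-\pi_j+\pi_i}{\gamma'}\longrightarrow\Phi_e(\theta)\tag{7}$$

near $\theta_0$. Here $\Phi_e$ is continuous and strictly monotone, and $\Phi_e(\theta_0)=0$.

*Case (H1).* Choose $r$ with $\psi'(r)\ne0$, and set $h=4r/\sqrt5$ and $\theta_0=1/4$. We can choose origins $o$ such that $V(o+x)/\|V(o)\|$ tends to a unit vector $v$, uniformly for bounded $x$. If $V$ is constant this is trivial. Otherwise, send $o$ to infinity along a direction outside the kernel of $DV$.

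Orient the grid at $45^\circ$ to $v$, and take $\gamma'=\|V(o)\|$ and $\pi_i=\gamma'\psi(r)\langle v,p_i\rangle$. Then (7) holds with

$$\Phi_e(\theta)=\Big(\psi\big(h\sqrt{1/4+\theta^2}\big)-\psi(r)\Big)\langle v,p_j-p_i\rangle.$$

*Case (H2).* Fix $o$ with $v:=V(o)\ne0$, orient the grid at $45^\circ$ to $v$, and let $h\to0$. We have $\psi(r)\sim cr^{\kappa-2}$. Take $\theta_0=1/4$, $\gamma'=ch^{\kappa-1}$ and $\pi_i=\gamma'(5/16)^{\kappa/2-1}\langle v,p_i\rangle/h$. Then (7) holds with

$$\Phi_e(\theta)=\Big((1/4+\theta^2)^{\kappa/2-1}-(5/16)^{\kappa/2-1}\Big)\Big\langle v,\frac{p_j-p_i}{h}\Big\rangle.$$

*Case (H3).* We may assume $\psi=1$. Translate the given point to the origin. The substitution (3) conjugates the derivative of the field, so we may also assume that

$$G:=DV(0)=\begin{pmatrix}\mu&\omega\\ \omega&\mu\end{pmatrix},\qquad\omega\ne0.$$

Use an axis-parallel grid with $o=0$ and $h\to0$, and take $\pi_i=\langle V(0),p_i\rangle+\frac12\langle Gp_i,p_i\rangle$. Since $G$ is symmetric,

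$$b_e(\theta)-\pi_j+\pi_i=\theta\,\langle GJ(p_j-p_i),p_j-p_i\rangle+o(h^2)=\pm\omega h^2\theta+o(h^2).$$

This is (7) with $\theta_0=0$, $\gamma'=h^2$ and $\Phi_e(\theta)=\pm\omega\theta$.

In all three cases, for small $\eta>0$ we can choose $\theta_e$ near $\theta_0$ with $\Phi_e(\theta_e)=\eta\beta_e$. Far enough along the sequence of placements, (6) then holds with $x_e=x_e(\theta_e)$ and $\gamma=\eta\gamma'$.

For (a), apply Lemma 5 to the network of Lemma 1 with $L=4$. Each $F_i$ is a nonnegative integer, so we can use fillers of unit mass, for a total of $4n$ towns. For (b), apply it to a grid subdivision of $\mathcal N_k$ with $k=\Theta(\sqrt n)$, using one filler per site. There are at most $3n/2$ arcs, and hence at most $3n$ towns. $\square$

### 4.3 Proof of Theorem 4

Only one gain in $\mathcal N_k$ varies with $s$, and we use this to dispense with the grid. Take $k=\lfloor n/4\rfloor-1$ and $\psi=1$. Translate so that $G=DV(0)$ is not scalar. Some direction is not an eigenvector of $G$, so we can choose orthonormal coordinates in which

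$$\chi:=\langle G(1,1),(1,-1)\rangle>0.$$

Put $A_0$ at the origin. For $j\equiv k\pmod2$, put

$$A_j=(j,0),\quad B_j=(-j,0),\quad C_j=(0,j),\quad D_j=(0,-j).$$

For the other $j$, interchange the two coordinates. Subdivide the return arc as

$$(-k,0)\to(-k-1,0)\to(0,k+1)\to(k+1,0)\to(k,0),$$

and let its third piece $e^*$ keep the gain. There are $4k+4$ nodes and $6k+4$ arcs.

For an arc between consecutive sites on an axis, let $x_e$ be their midpoint. For an arc between $(\pm j,0)$ and $(0,\pm j)$, let $x_e=(\pm j,\pm j)$ with the corresponding signs. The one exception is $x_{e^*}=(\Lambda,\Lambda)$, where $\Lambda\ge k+1$.

The squared distance from $(\lambda,\lambda)$ to either $(i,0)$ or $(0,i)$ is $(\lambda-i)^2+\lambda^2$. This and its reflections show that we have a layout. Any remaining nodes are isolated, and we place their sites far away.

Scale the layout by $h$ and put $\pi_i=\langle V(0),p_i\rangle$. As $h\to0$, the quantity $(b_e-\pi_j+\pi_i)/h^2$ tends to $\Lambda(k+1)\chi$ for $e=e^*$. For every other arc, its limit is independent of $\Lambda$. Set

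$$\gamma=h^2\Lambda(k+1)\chi/2^{k+1}.$$

Choosing first $\Lambda$ large and then $h$ small gives (6). Lemmas 2 and 5, with one filler per site, complete the proof. $\square$

## 5 Upper bounds for (1)

We use the following result, which is Theorem 2 of [3].

**Theorem** (Bhattacharjee, Campbell and Shome). *For two lists of $N\ge2$ points in the plane, with repetitions allowed, there is a set of at most $N(N-1)$ permutations that contains an optimal least-squares matching for every rotation of the first list.*

**Theorem 6.** *Let $\varphi$ be quadratic and $V(x)=Gx+v$. The number of handovers of (1) in $[0,1]$ is*

*(a) at most $2^{O(N+n)}$, for arbitrary masses;*

*(b) $O(N^2)$, if the towns are equal, $n$ divides $N$, and $G$ does not have two distinct real eigenvalues;*

*(c) zero, if $G$ is scalar.*

*Proof.* Up to a common translation, $z_a(t)=e^{tG}z_a(0)$. This gives (c).

By the Cayley–Hamilton theorem, $e^{tG}=g_0(t)I+g_1(t)G$, where $g_0,g_1$ are the fundamental solutions of $g''=(\operatorname{tr}G)g'-(\det G)g$. Problem (1) therefore maximizes in the direction $(g_0(t),g_1(t))$ over the polygon

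$$P_G=\Big\{\sum_{a,i}m_a\xi_{ai}\big(\langle z_a(0),p_i\rangle,\ \langle Gz_a(0),p_i\rangle\big):\ \xi\text{ feasible}\Big\}.$$

The Wronskian of $g_0,g_1$ never vanishes. So this direction turns strictly monotonically, through a total angle on $[0,1]$ that depends only on $G$.

Between two consecutive times of a handover sequence, the direction must be normal to an edge of $P_G$, since otherwise one plan would be optimal at both times. It thus suffices to bound the number of vertices of $P_G$.

For (b), repeat each site $N/n$ times, so that $P_G$ is the convex hull of the images of the permutations. When $G=J$, its support function is the matching objective under rotation. The quoted theorem then bounds its number of vertices by $N(N-1)$.

If $G$ has complex eigenvalues, then $G=\mu I+\omega SJS^{-1}$ with $\omega\ne0$. By (3), $P_G$ is a linear image of a polygon of the preceding type. A matrix with a repeated eigenvalue is a limit of matrices with complex eigenvalues, and a limit of convex polygons with at most $N(N-1)$ vertices has at most that many.

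For (a), we adapt the divide-and-conquer argument of Hrubeš and Yehudayoff [8] for doubly stochastic matrices. Let $\sigma(M)$ be the largest number of vertices of a planar linear image of a transportation polytope with at most $M$ rows and columns in total.

Each vertex of such a polytope is supported on a spanning tree. Deleting a centroid $w$ of the tree leaves components that can be grouped into two sets $X,Y$, each of size at most $2M/3$. For a fixed triple $(w,X,Y)$, consider the plans with no mass between $X$ and $Y$. The share of $w$ on each side is forced, so these plans form a product of transportation polytopes on $X\cup\{w\}$ and $Y\cup\{w\}$.

The image of this product is a Minkowski sum of two polygons, whose vertex counts at most add. There are at most $M2^M$ triples, so

$$\sigma(M)\le M2^{M+1}\,\sigma(\lfloor2M/3\rfloor+1).$$

Hence $\sigma(M)=2^{O(M)}$. $\square$

Theorems 3, 4 and 6 give all the entries of the table in Section 1. In particular:

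**Corollary 7.** *Fix $\varphi$ and a nonzero affine field $V$, and consider (1) with $N$ equal towns, where $n$ divides $N$. The number of handovers in $[0,1]$ is bounded by a polynomial in $N$ if and only if $\varphi$ is quadratic and $DV$ does not have two distinct real eigenvalues.*

## 6 Lower bounds for (2)

As in [5], we assume here that $\varphi$ has constant sign. Put

$$\tilde\varphi=\log\varphi\quad\text{if }\varphi>0,\qquad\qquad\tilde\varphi=-\log(-\varphi)\quad\text{if }\varphi<0.$$

In both cases $\tilde\varphi'<0$. We write $\tilde\psi(r)=-\tilde\varphi'(r)/r$.

**Theorem 8.** *(a) Suppose that $\tilde\varphi$ and $V$ satisfy (H1), (H3), or (H2) with $\kappa\ge0$. Then the conclusions of Theorem 3 hold for problem (2) with utility $\varphi$.*

*(b) Suppose that $\varphi(r)\to0$ as $r\to0$, so that $\varphi<0$, and that $V$ is a nonzero constant. For every $T>0$ and every large $n$, problem (2) has an instance with $O(n)$ equal towns and $2^{\Omega(\sqrt n)}$ handovers in $[0,T]$.*

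Section 6.2 of [5] observes that an optimum of (2) solves (1) for logarithmic utilities and suitable quotas. We need a version that controls those quotas.

**Lemma 9.** *Fix a plan $\xi^*$ and weights $w_a>0$ with sum 1. Consider a sequence of configurations of $n$ sites and $N$ towns with masses $m_a$, and assume the following.*

*(i) In each configuration, $\xi^*$ is the unique optimal plan of (1) for utility $\tilde\varphi$ and masses $w_a$.*

*(ii) There are numbers $U\ne0$, depending on the configuration, such that $m_a\max_iu_i(z_a)/U\to w_a$ for every $a$, and $m_au_i(z_a)/U\to w_a$ whenever $\xi^*_{ai}>0$.*

*Then every sequence of optimal plans of (2), for utility $\varphi$ and masses $m_a$, converges to $\xi^*$.*

*Proof.* Let $\xi$ be optimal for (2), and put $q_i=\sum_aw_a\xi_{ai}$. By linear programming duality, there is a probability vector $\lambda$ such that the optimal value is $\sum_am_a\max_i\lambda_iu_i(z_a)$. Moreover, $\xi$ gives each town only to agents attaining this maximum.

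All $\lambda_i$ are positive. Indeed, if $\varphi>0$, an agent with $\lambda_i=0$ would receive nothing, although the optimal value is positive. If $\varphi<0$, a zero entry would make the optimal value zero, although it is negative.

Taking logarithms, each town goes to agents that maximize $\tilde\varphi(\|z_a-p_i\|)$ plus a term depending only on $i$. Hence $\xi$ is optimal for (1) with utility $\tilde\varphi$, masses $w_a$ and quotas $q_i$.

By (ii), agent $i$ has utility at most $U(q_i+o(1))$ under $\xi$, while every agent has utility $U(1/n+o(1))$ under $\xi^*$. Optimality of $\xi$ gives $q_i\ge1/n-o(1)$ for all $i$ if $\varphi>0$. It gives $q_i\le1/n+o(1)$ for all $i$ if $\varphi<0$. Since the $q_i$ sum to 1, each tends to $1/n$.

Let $\bar\xi$ be the limit of a subsequence. It meets the quotas $1/n$. Far along the subsequence, $\xi+\frac12(\xi^*-\bar\xi)$ is nonnegative, so it is a plan with quotas $q_i$. It cannot improve on $\xi$ in (1), so $\bar\xi$ is at least as good as $\xi^*$. By (i), $\bar\xi=\xi^*$. $\square$

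*Proof of Theorem 8(a).* Use the construction of Section 4.2 for $\tilde\varphi$, with $m_a=w_a$. Put the fillers at distance $h\sqrt5/4$ from their sites, in directions close to a diagonal of the grid. Such points lie strictly inside the Voronoi cells.

Let $\eta\to0$, going far enough along the placements and taking $\delta$ small enough at each step. At each time $\delta s_\ell$, Lemma 5 gives condition (i). We check (ii) with $U=\varphi(h\sqrt5/4)$.

In cases (H1) and (H2), all the distances in (ii) are $h(\sqrt5/4+o(1))$. In case (H1), $h$ is fixed. In case (H2), the values of $\tilde\varphi$ at these distances differ by $o(h^\kappa)=o(1)$. In case (H3), all sites and towns tend to one point, and $\varphi$ has a finite nonzero limit at 0. So (ii) holds in every case.

Lemma 9 now applies at each of the finitely many sample times, and each reversal becomes a handover. $\square$

*Proof of Theorem 8(b).* We use distances in place of unequal masses, since a town close to its site contributes little workload.

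The function $\tilde\varphi$ is unbounded at 0, so it is not quadratic. Choose $r$ with $\tilde\psi'(r)\ne0$, and put $h=4r/\sqrt5$. Take a grid subdivision of $\mathcal N_k$ with $k=\Theta(\sqrt n)$, and place it with spacing $h$ at $45^\circ$ to $V$. After refining the subdivision by a factor of two, we may assume that the path representing $e_0$ passes straight through some site $p$ of degree two.

Define $\varepsilon$ by $\varphi(\varepsilon)=2^{-k}\varphi(r)$, so that $\varepsilon\to0$ as $k\to\infty$. Replace $p$ by the two sites $p\pm\varepsilon\nu$, where $\nu$ is a unit vector perpendicular to $V$. Attach each of the two neighbours of $p$ to the new site on its own side. Join the new sites by a *short arc*, directed along the path. The short arc keeps the gain and the unit capacity of $e_0$, and every other arc has capacity $2^k$.

For the short arc, take $x_e=p$. For each other arc, take $x_e$ on the bisector of its two sites, at distance $r$ from them and close to the former point $x_e(1/4)$. This is a layout for small $\varepsilon$. To see this for the two arcs next to the short one, note that $\langle x_e(1/4)-p,\nu\rangle$ has the same sign as it has for the corresponding neighbour, because $1/4<1/2$.

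Put $\pi_i=\tilde\psi(r)\langle V,p_i\rangle$. Then $b_e=\pi_j-\pi_i$ on every arc. This includes the short arc, where both sides vanish. On the single arc with $\beta_e\ne0$, slide $x_e$ along its bisector until $b_e-\pi_j+\pi_i=\eta\beta_e$. This is possible for small $\eta$, and it gives (6) with $\gamma=\eta$.

Take $L=4\cdot2^k$, so that $0<F_i<5\cdot2^k$. Fix an integer $c_1>5\varphi(r)/\varphi(h/3)$, and split each $F_i$ into $c_1$ equal fillers. By continuity, these can be put at a distance $r_i<h/3$ from their site such that

$$2^k\varphi(r_i)/\varphi(r)=F_i/c_1.$$

At the two new sites, put the fillers on the side facing away from the other new site.

Let $w_a$ denote the masses in this application of Lemma 5, before normalization. Let $\eta\to0$, with $\delta$ sufficiently small at each step. For every town $a$ and every site $p_i$ that Lemma 5 allows to serve it,

$$2^ku_i(z_a)/\varphi(r)\to w_a.$$

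Thus both conditions of Lemma 9 hold when all the actual masses $m_a$ are equal. There are $O(n)$ towns, and the town on the short arc is handed over $2^k$ times. $\square$

## 7 Smooth densities

In all our constructions, the towns can be started at distinct points, and they avoid the sites during the times considered.

**Proposition 10.** *Take an instance from Theorem 3, 4 or 8, with handover times $t_0<\dots<t_K$. Replace each town by a smooth density of the same mass, supported within distance $\rho$ of it and advected by $V$. If $\rho$ is small enough, then for any choice of optimal partitions and each $\ell\ge1$, more than a third of the residents of some town change agents between $t_{\ell-1}$ and $t_\ell$. With equal towns, the average resident changes agents at least $K/(3N)$ times.*

*Proof.* At each $t_\ell$, the densities have disjoint supports within $O(\rho)$ of the points $z_a(t_\ell)$. Every partition induces a plan, and every plan is induced by a partition. The utilities of a partition and of its plan differ by $o(1)$, uniformly as $\rho\to0$. Hence every limit of plans induced by optimal partitions is optimal for the point towns.

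By compactness, for small $\rho$ a town that belongs to an agent still has more than two thirds of its residents in that agent's sub-region. Two such sets of residents, at $t_{\ell-1}$ and $t_\ell$, have more than a third of the town in common. $\square$

## 8 Applications revisited

**Power diagrams** For an incompressible field, (H3) says that $\det DV<0$ somewhere. This is the Okubo–Weiss condition that strain dominates vorticity [12]. With equal towns, rotations and simple shears cause $O(N^2)$ handovers in unit time, whereas the saddle $V(x)=(x_1,-x_2)$ can cause $N^{\Omega(\log N)}$. With unequal towns, even a rigid rotation can cause $2^{\Omega(n)}$.

Lemma 5 uses only initial velocities. The lower bounds for (1) therefore also hold when each town moves along a straight line at constant speed. This rules out a bound polynomial in the numbers of terminals and stations for the question raised in [10].

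**Facility districting** The utility $\varphi(r)=-r$ is the one used in the dynamic experiment of [5]. It satisfies (H2) with $\kappa=1$, and $\tilde\varphi$ satisfies it with $\kappa=0$. Hence every field that is nonzero somewhere in the unit square admits superpolynomial instances there, for both (1) and (2). Theorem 8(b) raises the bound for (2) to $2^{\Omega(\sqrt n)}$ for equal towns under uniform drift.

**Influence and hospital districting** For the gravity model, $\varphi$ has $\kappa=-2$ and $\tilde\varphi$ has $\kappa=0$. For the hospital model, both have $\kappa=1$. Theorems 3 and 8(a) thus apply to both models for every nonzero field.

**Geometric matching** In Theorem 3(a), replace each site by four nearby points. The flows in Lemma 1 are pairwise distinct, so no matching is optimal at two sample times. It follows that translating one planar $N$-point set along a line can produce $N^{\Omega(\log N)}$ different minimum-cost perfect matchings to another. This holds for every cost $-\varphi$ that is not quadratic, including Euclidean distance. For quadratic cost, one matching is optimal under all translations.

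**Remark 11.** Corollary 7 decides when the number of handovers is polynomial, but it does not give the exact growth rate in the other cases. For equal towns, quadratic utility and a linear saddle, we leave a gap between $N^{\Omega(\log N)}$ and $2^{O(N)}$. We prove no upper bound for non-quadratic utilities or for problem (2).
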